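# How far can the projection on an obstacle set be differentiated? An integral test for Sobolev spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H^m(\mathbb R^n)$ be the Sobolev space defined by a radial Fourier weight $m$ whose growth rate lies between two positive powers. We prove that all sets defined by lower and upper obstacles are polyhedric if and only if $\int_1^\infty r^2dr/m(r)=\infty$. We also determine when the projection onto the positive cone is directionally differentiable at every point. In $H^s(\mathbb R^n)$, $s\in\mathbb R$, this happens exactly when $|s|\le 3/2$, or when $n=1$ and $|s|>9/2$.

## Introduction and notations.

Let $P$ be the projection onto a closed convex subset $K$ of a real Hilbert space $H$. We say that $P$ is *directionally differentiable at* $v$ if, for each $z\in H$,
$$\gamma(t)=\frac{P(v+tz)-Pv}{t}$$
has a limit in norm as $t\downarrow0$. As in Haraux [6], $S_K(u)$ is the cone generated by $K-u$, its closure is $\Pi_K(u)$, and $\Sigma_K(v)=\Pi_K(Pv)\cap[v-Pv]^\perp$. The set $K$ is *polyhedric* if $S_K(Pv)\cap[v-Pv]^\perp$ is dense in $\Sigma_K(v)$ for all $v$. In that case, by Haraux [6, Theorem 2] and Mignot [8],
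$$\lim_{t\downarrow0}\gamma(t)=\operatorname{Proj}_{\Sigma_K(v)}(z).\tag{1}$$
Both authors verify polyhedricity by taking positive parts, which requires $H$ to be a lattice. We ask for the true range of (1) among Sobolev spaces, and for what happens outside that range.

Let $m:[1,\infty)\to(0,\infty)$ be measurable. We assume throughout that, for some $0<s_0\le s_1$ and $c\geq1$,
$$c^{-1}\lambda^{2s_0}\le \frac{m(\lambda r)}{m(r)}\le c\,\lambda^{2s_1}\qquad(r,\lambda\ge1).\tag{2}$$
The space $H^m(\mathbb R^n)$ consists of the real functions with $\int m(1+|\xi|)|\hat w|^2d\xi<\infty$. It may carry *any* scalar product equivalent to the one defined by this integral. The choice $m=r^{2s}$ gives $H^s$. We put
$$I_p=\int_1^\infty\frac{r^p}{m(r)}\,dr .$$

A nonempty closed set $K$ of functions is a *box* if every element of $H$ which lies a.e. between two elements of $K$ belongs to $K$. The positive cone $H_+$ is a box. So is every nonempty set $\{\psi_1\le w\le\psi_2\text{ a.e.}\}$. In $H^s$ the obstacles may also be imposed quasi-everywhere, by [1, Theorem 6.1.4].

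**THEOREM.** *Let $m$ satisfy* (2) *and let $H=H^m(\mathbb R^n)$.*

a) *If $I_2=\infty$, every box is polyhedric, so that* (1) *holds for all $v$ and $z$.*

b) *If $I_2<\infty$, the cone $H_+$ is not polyhedric. If moreover $n\ge2$ or $I_8=\infty$, the projection onto $H_+$ fails to be directionally differentiable at some point, even for the weak topology.*

c) *If $n=1$ and $I_8<\infty$, the projection onto $H_+$ is directionally differentiable at every point.*

Thus, on the line, differentiability is lost above $s=3/2$ and returns above $s=9/2$.

In § I we give three abstract criteria, the first of which replaces the lattice hypothesis. In § II we prove a), by cutting a function off near its zeros. In § III we prove b) and c), and compute the derivative in case c). In § IV we treat negative orders and some variational inequalities.

For $0\le s<3/2$, the positive part is bounded on $H^s$ (Bourdaud and Meyer [2], Oswald [11]). The polyhedricity of the positive cone for $|s|<3/2$ therefore follows already from [6] and duality. For two obstacles in such lattices, see Wachsmuth [14]. This method cannot reach $s=3/2$, nor the other weights of Remark 1. Rao and Sokołowski [12] studied $H^2_0$ under conditions on the contact set. Christof and Wachsmuth [3] found non-polyhedric sets with two bounds in dual spaces.

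## I. Three criteria for the differentiability of a projection.

Let $H$ be continuously embedded in an $L^2$ space. We consider two properties.

(M) Every $w\in H$ has a majorant $e\in H$, with $|w|\le e$ a.e. and $\|e\|\le C\|w\|$.

(Z) For $w\in H$ and $e\in H_+$, there are measurable functions $0\le\kappa_1\le\kappa_2\le\dots\le1$ and numbers $\delta_J>0$ such that $\kappa_Jw\in H$, $\kappa_Jw\to w$ in $H$, and
$$|w|\ge\delta_J(1+e)\quad\text{a.e. on }\{\kappa_J>0\}.$$

**PROPOSITION 1.** *Under* (M) *and* (Z), *every box is polyhedric.*

PROOF. Let $u\in K$, let $\nu$ be a continuous linear form with $\nu\le0$ on $K-u$, and let $w\in\Pi_K(u)$ satisfy $\nu(w)=0$. Choose $z_i\in S_K(u)$ with $\|z_i-w\|\le4^{-i}$, and majorants $e_i$ of $z_i-w$ as in (M). Then $e=\sum2^ie_i\in H_+$ and $|z_i-w|\le2^{-i}e$.

Apply (Z) and fix $J$. For large $i$ we have $z_i/w\ge1/2$ a.e. on $\{\kappa_J>0\}$. If $0\le\kappa\le\kappa_J$ and $\kappa w\in H$, the function $u+t\kappa w/2$ therefore lies between $u$ and $u+tz_i$. Hence $\kappa w\in S_K(u)$.

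Take $\kappa=\kappa_J$, and then $\kappa=\kappa_J-\kappa_{J-1}$. We find that the sequence $\nu(\kappa_Jw)$ is nonpositive and nonincreasing. Its limit is $\nu(w)=0$, so it vanishes identically. Thus $\kappa_Jw\in S_K(u)\cap\ker\nu$, and $\kappa_Jw\to w$. ∎

For the rest of this section, $K$ is a closed convex cone in any Hilbert space, and we identify $H^*$ with $H$. Write $\mu\ge0$ if $\langle\mu,y\rangle\ge0$ for all $y\in K$. The relation $u=Pv$ means that $v=u-\mu$, where $u\in K$, $\mu\ge0$ and $\langle\mu,u\rangle=0$. Set
$$E_t(y)=\begin{cases}\langle\mu,y\rangle/t&\text{if }u+ty\in K,\\+\infty&\text{otherwise,}\end{cases}\qquad M_t(z)=\min_y\Big(\tfrac12\|y-z\|^2+E_t(y)\Big).$$
Then $E_t\geq0$ and $E_t(0)=0$. Expanding $\|u+ty-v-tz\|^2$ shows that the minimum is attained at $\gamma(t)$.

**PROPOSITION 2.** *Let $E:H\to[0,\infty]$ be convex. Assume that*

i) *$\liminf E_{t_i}(y_i)\ge E(y)$ whenever $t_i\downarrow0$ and $y_i\rightharpoonup y$;*

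ii) *if $E(w)<\infty$ and $\varepsilon>0$, there are $w_t$ with $\limsup_{t\downarrow0}\|w_t-w\|\le\varepsilon$ and $\limsup_{t\downarrow0} E_t(w_t)\le E(w)+\varepsilon$.*

*Then $\gamma(t)$ converges in norm to the minimizer of $\frac12\|y-z\|^2+E(y)$.*

PROOF. Let $M$ be the infimum of this function. It is finite, because i) gives $E(0)=0$. By ii), $\limsup M_t(z)\le M$. The family $\gamma(t)$ is bounded. If $\gamma(t_i)\rightharpoonup\gamma$, then i) shows that $\gamma$ is a minimizer, and the minimizer is unique. Moreover,
$$\limsup\tfrac12\|\gamma(t_i)-z\|^2\le M-E(\gamma)=\tfrac12\|\gamma-z\|^2,$$
so the convergence is strong. ∎

**PROPOSITION 3.** *Let $t_i,t_i'\downarrow0$, $w_i\to w$ and $\nu_i\ge0$. Assume that $(\mu-\nu_i)/t_i'\to\zeta$ in norm, and that*
$$\limsup E_{t_i}(w_i)<\langle\zeta,w\rangle-\limsup\frac{\langle\nu_i,u\rangle}{t_i'^2}.\tag{3}$$
*Then, in the direction $z=w+\zeta$, the quotient $\gamma(t)$ has no weak limit.*

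PROOF. We have $M_t(0)=0$, and the gradient of $M_t$ at $\tau z$ is $\tau(z-\gamma(\tau t))$. Therefore
$$M_t(z)=\int_0^1\tau\langle z-\gamma(\tau t),z\rangle\,d\tau ,$$
and weak convergence of $\gamma(t)$ would imply convergence of $M_t(z)$. On one hand,
$$\limsup M_{t_i}(z)\le\tfrac12\|\zeta\|^2+\limsup E_{t_i}(w_i).$$
On the other hand, $\langle\nu_i,u+t_i'y\rangle\ge0$ whenever $E_{t_i'}(y)$ is finite. So
$$E_{t_i'}(y)\ge\langle(\mu-\nu_i)/t_i',y\rangle-\langle\nu_i,u\rangle/t_i'^2\quad\text{for all }y.$$
Minimizing in $y$, we obtain
$$\liminf M_{t_i'}(z)\ge\tfrac12\|\zeta\|^2+\langle\zeta,w\rangle-\limsup\langle\nu_i,u\rangle/t_i'^2 .$$
By (3), $M_t(z)$ does not converge. ∎

## II. Cutting off a function near its zeros.

From now on $H=H^m(\mathbb R^n)$. Fix an integer $N>s_1$, so that $H^N\subset H$, and put $m_j=m(2^j)$. By (2), $I_p$ is finite if and only if $\sum_j2^{(p+1)j}/m_j$ is finite.

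In any dimension, $\chi$ denotes a smooth nonincreasing function of $|x|$, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. By (2),
$$m(1+|\xi|)\le C(1+|\xi-\xi'|)^{2s_1}m(1+|\xi'|).$$
Young's inequality then shows that the multiplications by $\chi(x/J)$, $J\geq1$, are uniformly bounded on $H$. By density, they converge strongly to the identity.

Let $\mathcal Q_j$, $j\ge0$, be the partition into dyadic cubes of side $2^{-j}$. For $Q\in\mathcal Q_j$, let $Q^*$ be the closed concentric cube of triple side. Choose smooth $\chi_Q$ with $1_Q\le\chi_Q\le1_{Q^*}$ and $|\partial^\alpha\chi_Q|\le C_\alpha2^{j|\alpha|}$.

A *gauge* is a family $d=(d_Q)$ of nonnegative numbers such that $\mathcal N_0(d)<\infty$, where
$$\mathcal N_J(d)=\sum_{j\ge J}m_j2^{-jn}\sum_{Q\in\mathcal Q_j}d_Q^2 .$$
We write $d_j(x)=d_Q$ when $x\in Q\in\mathcal Q_j$.

For $w\in H$, define $w_j$ by $\hat w_j=\chi(2^{-j}\xi)\hat w$. For $Q\in\mathcal Q_j$, set
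$$[g]_Q=\sum_{|\alpha|\le N}2^{-j|\alpha|}\sup_{Q^*}|\partial^\alpha g|,\qquad d_Q(w)=[w_{j+1}-w_j]_Q+2^{-j(N+1)}\sup_{Q^*}|\nabla^{N+1}w_j| .$$
When $j=0$, we add the term $[w_0]_Q$ to $d_Q(w)$. Since $\sum\|w_{j+1}-w_j\|_{L^2}<\infty$, we have $w_j\to w$ a.e., and $|w|\le\sum_jd_j(w)$ a.e.

**LEMMA 1.** a) *Let $d$ be a gauge, and let $g_j\in C^N$ satisfy*
$$2^{-j|\alpha|}|\partial^\alpha g_j|\le\sum_{Q\in\mathcal Q_j}d_Q1_{Q^*}\qquad(|\alpha|\le N).$$
*Then $\sum g_j$ converges in $H$, and $\|\sum_{j\ge J}g_j\|^2\le C\mathcal N_J(d)$.*

b) *We have $\mathcal N_0(d(w))\le C\|w\|^2$, and* (M) *holds.*

PROOF. a) Let $\Delta_i$ be the restriction to the frequencies $2^i\le1+|\xi|<2^{i+1}$, and put $D_j^2=2^{-jn}\sum_{Q\in\mathcal Q_j}d_Q^2$. Then $\|\Delta_ig_j\|_{L^2}\le C\min(1,2^{(j-i)N})D_j$. By (2),
$$\sqrt{m_i}\,\|\Delta_ig_j\|_{L^2}\le C2^{-\delta|i-j|}\sqrt{m_j}\,D_j,\qquad\delta=\min(s_0,N-s_1)>0.$$
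Young's inequality for sequences gives the estimate for finite sums, and convergence follows.

b) If $g$ has spectrum in $\{|\xi|\le2^{j+2}\}$, Sobolev's inequality on each cube gives $2^{-jn}\sum_{Q\in\mathcal Q_j}\sup_{Q^*}|g|^2\le C\|g\|_{L^2}^2$. The bound on $\mathcal N_0(d(w))$ now follows from Plancherel's theorem, because (2) gives
$$\sum_{j\geq0:\ 2^{j+2}\ge|\xi|}m_j\,(2^{-j}|\xi|)^{2N+2}\le Cm(1+|\xi|).$$
By a), $\sum_Qd_Q(w)\chi_Q$ is a majorant as required in (M). ∎

Fix $w\in H$ and a gauge $d\ge d(w)$ whose entries are all positive. Define
$$a_Q=\frac{d_Q}{d_Q+[w_j]_Q}\quad(Q\in\mathcal Q_j),\qquad a_j=\sum_{Q\in\mathcal Q_j}a_Q\chi_Q .$$
The number $a_Q$ is the fraction of $w$ that we can remove on $Q$ at the cost $d_Q$. Put also
$$p_j(x)=\sum_{|\alpha|\le N}2^{-j|\alpha|}|\partial^\alpha w_j(x)|.$$
For $x\in Q\in\mathcal Q_j$, Taylor's formula gives $[w_j]_Q\le C(p_j(x)+d_j(x))$. Hence $d_j\le C'a_j\,(p_j+d_j)$ everywhere. There is therefore $\varepsilon_0=\varepsilon_0(n,N)>0$ with the following property. At each point of the closed set
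$$F_J=\Big\{x:\ \sum_{j\ge J}a_j(x)\le\varepsilon_0\Big\},$$
we have $p_j>0$ for $j\ge J$, and
$$d_j=\epsilon_jp_j,\qquad\sum_{j\ge J}\epsilon_j\le2^{-N-3}.\tag{4}$$
Choose a smooth nondecreasing function $\theta$ with $\theta(0)=0$ and $\theta=1$ on $[\varepsilon_0,\infty)$.

**LEMMA 2.** *For $J<J'\le\infty$, let $\eta=\theta(\sum_{J\le j<J'}a_j)$. Then $\eta w\in H$ and $\|\eta w\|^2\le C\mathcal N_J(d)$, with $C$ independent of $J$ and $J'$.*

PROOF. Replace $a_j$ by $0$ for $j\ge J'$. Set $\sigma_j=\sum_{J\le i<j}a_i$ and $\eta_j=\theta(\sigma_j)$. For $1\le|\alpha|\le N$, summing a geometric series gives $|\partial^\alpha\sigma_j|\le C2^{j|\alpha|}$. Thus $\eta_{j+1}$ and $\zeta_j=\int_0^1\theta'(\sigma_j+\tau a_j)d\tau$ have derivatives of order $|\alpha|\le N$ bounded by $C2^{j|\alpha|}$. Now
$$g_j:=\eta_{j+1}w_{j+1}-\eta_jw_j=\eta_{j+1}(w_{j+1}-w_j)+\zeta_j\,a_jw_j ,$$
and $a_Q[w_j]_Q\le d_Q$. So Lemma 1 a) applies to the $g_j$ with the gauge $Cd$. Since $\eta_J=0$, the partial sums are the functions $\eta_jw_j$, which tend to $\eta w$ a.e. ∎

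The next lemma says that the only points which can escape the cut-off are those where $w$ has a nonzero leading Taylor term.

**LEMMA 3.** *Let $x\in F_J$.*

a) *$\sum_{j\ge J}d_j(x)\le p_J(x)$.*

b) *If $|w_j(x)|\ge p_j(x)/2$ for some $j\ge J$, then $|w_i(x)|\ge\frac34|w_j(x)|$ for all $i\ge j$.*

c) *There is an integer $l\in[0,N]$, called the order of $x$, such that $\sum_j2^{lj}d_j(x)<\infty$ and the following holds. For $|\alpha|=l$ the sequences $\partial^\alpha w_j(x)$ converge, and their limits are not all zero. For $|\alpha|\le N$ with $|\alpha|\ne l$,*
$$\partial^\alpha w_j(x)=o(2^{j(|\alpha|-l)}).$$

PROOF. Put $A_{j,i}=2^{-ji}\sum_{|\alpha|=i}|\partial^\alpha w_j(x)|$. Then $p_j=\sum_iA_{j,i}$, and
$$\sum_{i=0}^N|A_{j+1,i}-2^{-i}A_{j,i}|\le d_j=\epsilon_jp_j.\tag{5}$$
In particular $p_{j+1}\le(1+\epsilon_j)p_j$. With (4), this proves a).

Let $B_j^l=\sum_{i\le l}A_{j,i}$ and $C_j^l=p_j-B_j^l$. If $B_j^l\ge C_j^l$, then (4) and (5) give
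$$B_{j+1}^l\ge(2^{-l}-2\epsilon_j)B_j^l\ge(2^{-l-1}+2\epsilon_j)B_j^l\ge C_{j+1}^l .$$
The inequality $B^l\ge C^l$ therefore persists, and
$$B_i^l\ge\tfrac34\,2^{-l(i-j)}B_j^l\qquad(i\ge j).\tag{6}$$
The case $l=0$ is b).

Let $l\geq0$ be the least integer such that $B_j^l\ge C_j^l$ for some $j\ge J$. It exists, because $C_j^N=0$. By minimality, $p_j\le2C_j^{l-1}$ for all $j\ge J$, where $C_j^{-1}=p_j$. Then (5) gives $C_{j+1}^{l-1}\le(2^{-l}+2\epsilon_j)C_j^{l-1}$. Together with (6), this shows that $2^{lj}p_j$ stays between two positive constants. By (4), $\sum2^{lj}d_j<\infty$.

Finally, $|\partial^\alpha(w_{j+1}-w_j)(x)|\le2^{j|\alpha|}d_j$. For $|\alpha|=l$ this gives convergence. For $|\alpha|>l$, summing from $J$ to $j$ gives the stated estimate. For $|\alpha|<l$ we have $|\partial^\alpha w_j(x)|\le2^{j|\alpha|}p_j\to0$, and we sum from $j$ to infinity. Since $2^{lj}p_j$ does not tend to $0$, one of the limits of order $l$ is nonzero. ∎

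**LEMMA 4.** *If $I_p=\infty$, there are finite sets $G_i$ of positive integers with $\min G_{i+1}\ge\max G_i+4$, and numbers $b_j\ge0$ vanishing outside $\bigcup G_i$, such that*
$$\sum_{j\in G_i}b_j=1\quad\text{for each }i\geq1,\qquad\sum_jm_j2^{-(p+1)j}b_j^2<\infty .$$

PROOF. Let $\lambda_j=2^{(p+1)j}/m_j$. Choose the $G_i$ successively so that $L_i=\sum_{j\in G_i}\lambda_j\ge2^i$, and set $b_j=\lambda_j/L_i$ on $G_i$. The last series equals $\sum1/L_i$. ∎

**PROPOSITION 4.** *Let $k\ge0$ be an integer with $I_{2k+2}=\infty$, and let $w\in H$. There is a gauge $d^0\geq d(w)$, with positive entries, such that for every gauge $d\ge d^0$ and every $J$, all the points of $F_J$ have order at most $k$.*

PROOF. For a multi-index $\alpha$, a nonzero rational vector $\omega$ and an integer $j_0\geq0$, let $R(\alpha,\omega,j_0)$ be the set of $x$ such that
$$|\partial^\alpha w_j(y)-\omega\cdot(y-x)|\le\tfrac1{10}|\omega|2^{-j}\quad\text{whenever }j\ge j_0\text{ and }|y-x|\le2^{-j}.$$
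These sets depend only on $w$.

Let $x,y$ be two points of one such set, with $2^{-j-1}<|x-y|\le2^{-j}$ and $j\ge j_0$. We use the inequality for $x$ and the inequality for $y$, both at the point $y$, and get
$$|\omega\cdot(y-x)|\le\tfrac25|\omega||y-x|.$$
So the set is locally contained in a Lipschitz graph over $\omega^\perp$, or in a single point if $n=1$. The union of all these sets is therefore covered by bounded sets $R_1,R_2,\dots$, where $R_i$ meets at most $C_i2^{j(n-1)}$ cubes of $\mathcal Q_j$.

Take $b_j$ from Lemma 4 with $p=2k+2$. Set $d^{(i)}_Q=b_j2^{-(k+1)j}$ if $Q\in\mathcal Q_j$ meets $R_i$, and $d^{(i)}_Q=0$ otherwise. Then
$$\mathcal N_0(d^{(i)})\le C_i\sum_jm_j2^{-(2k+3)j}b_j^2<\infty .$$
Let $d^0$ be the sum of $d(w)$, of any gauge with positive entries, and of $\sum_ic_id^{(i)}$, where the $c_i>0$ are small enough for this to be a gauge. For $d\ge d^0$ we have
$$\sum_j2^{(k+1)j}d_j(x)=\infty\qquad\Big(x\in\bigcup R_i\Big).\tag{7}$$

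Suppose that $x\in F_J$ has order $l\ge k+1$. Choose $\alpha$ with $|\alpha|=l-1$ and $\nabla\partial^\alpha w_j(x)\to\omega_0\ne0$. Expand $\partial^\alpha w_j$ at $x$ by Taylor's formula. The coefficients are controlled by Lemma 3 c). On the ball of radius $2^{-j}$, the remainder, which involves $\nabla^{N+1}w_j$, is $O(2^{j(l-1)}d_j(x))=o(2^{-j})$. Thus
$$\sup_{|y-x|\le2^{-j}}|\partial^\alpha w_j(y)-\omega_0\cdot(y-x)|=o(2^{-j}).$$
Hence $x\in R(\alpha,\omega,j_0)$ for a rational $\omega$ close to $\omega_0$ and a large $j_0$. Now (7) contradicts $\sum2^{lj}d_j(x)<\infty$. ∎

**THEOREM 1.** *If $I_2=\infty$, then $H$ satisfies* (Z). *Consequently every box in $H$ is polyhedric.*

PROOF. Given $w$ and $e$, apply Proposition 4 with $k=0$ and $d=d^0+d(e)$. Set
$$\kappa_J=\chi(x/J)\Big(1-\theta\Big(\sum_{j\ge J}a_j\Big)\Big).$$
These functions increase with $J$, and $\kappa_Jw\to w$ in $H$ by Lemma 2. The set $\{\kappa_J>0\}$ is contained in the compact set $D=F_J\cap\{|x|\le2J\}$.

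By Lemma 3 a), $e\le\sum_{j<J}d_j+p_J$ a.e. on $D$. So $e$ is essentially bounded there.

Every $x\in D$ has order $0$. Therefore $|w_j(x)|>p_j(x)/2$ for some $j\ge J$. This inequality holds in a neighbourhood $V$ of $x$, on which we may also assume $|w_j|\ge\delta>0$. By Lemma 3 b), $|w|\ge\frac34\delta$ a.e. on $V\cap D$. Finitely many such neighbourhoods cover $D$, and (Z) follows. We conclude by Lemma 1 b) and Proposition 1. ∎

**REMARK 1.** For $m=r^3(1+\log r)^\beta$, we have $I_2=\infty$ exactly when $\beta\le1$. The Fourier transform of $|x_1|\chi(x)$ decays like $\xi_1^{-2}$, so these spaces are not stable under positive parts once $\beta\ge-1$. The test is also satisfied as soon as $m(r)\le r^3$ along a sequence tending to infinity. Along another sequence, $m$ may exceed any prescribed power of $r$.

## III. Study of the positive cone when $I_2$ is finite.

In this section $K=H_+$. Write $x=(X,x')\in\mathbb R^h\times\mathbb R^{n-h}$, where $h=1$ or $2$. Choose a test function $\phi\ge0$ on $\mathbb R^{n-h}$ with integral $1$, and set
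$$\langle\Lambda(X),y\rangle=\int y(X,x')\phi(x')\,dx'.$$
When $h=n$, this means $y(X)$.

The Fourier transform of $\Lambda(X)$ is $e^{-iX\cdot\Xi}\hat\phi(\xi')$, where $\xi=(\Xi,\xi')$. By (2) and dominated convergence,
$$I_{2k+h-1}<\infty\ \Longrightarrow\ \Lambda\in C^k(\mathbb R^h,H^*),\text{ with bounded derivatives up to order }k.\tag{8}$$
Mollification shows that $\Lambda(X)\ge0$. We fix a test function $\Phi\ge0$ on $\mathbb R^n$, equal to $1$ near $\{0\}\times\operatorname{supp}\phi$.

**EXAMPLE 1.** *Assume $I_2<\infty$.* Take $h=1$, $u=x_1^2\Phi$, $\mu=\Lambda(0)$ and $w=-2x_1\Phi$. Since $u+t(w+t\Phi)=(x_1-t)^2\Phi\ge0$, we have $w\in\Sigma_K(u-\mu)$.

If $u+ty\ge0$ and $\langle\mu,y\rangle=0$, the nonnegative $C^1$ function $\langle\Lambda(\cdot),u+ty\rangle$ vanishes at $0$. Hence $\langle\Lambda'(0),y\rangle=0$. But $\langle\Lambda'(0),w\rangle=-2$, so $w$ is not a limit of such $y$. Thus $K$ is not polyhedric.

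**EXAMPLE 2.** *Assume $I_{2k}<\infty=I_{4k}$, where $k=1$ or $2$.* Take $h=1$, and apply Lemma 4 with $p=4k$. For $\tau\ne0$ set
$$\rho(\tau)=1+\sum_{i\ge1}(-1)^{i+1}\sum_{j\in G_i}b_j\chi(2^j\tau).$$
The inner sums lie in $[0,1]$ and decrease with $i$, so $1\le\rho\le2$. Because of the gaps between the $G_i$, each of the values $1$ and $2$ is taken on whole intervals $[\tau,8\tau]$, with $\tau>0$ arbitrarily small. The function $\rho$ is even. Put
$$u=\rho(x_1)x_1^{2k}\Phi,\qquad\mu=\Lambda(0),\qquad w=-2x_1^k\Phi .$$
The term of index $j$ in $u$ satisfies the hypothesis of Lemma 1 a), with $d_Q=Cb_j2^{-2kj}$ on $O(2^{j(n-1)})$ cubes. Hence $u\in H$.

Choose $t_i\downarrow0$ such that $\rho=2$ where $t_i/4\le|x_1|^k\le2t_i$. Let $w_i=w+t_i\Phi/2$. With $Y=x_1^k/t_i$,
$$u+t_iw_i=t_i^2\big(\rho Y^2-2Y+\tfrac12\big)\Phi .$$
The bracket is nonnegative for $Y\le1/4$ and for $Y\ge2$. In between, it equals $2(Y-\frac12)^2$. So $E_{t_i}(w_i)=1/2$.

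Next choose $\tau_i\downarrow0$ with $\rho(\tau_i)=1$, and let $t_i'=\tau_i^k$. Take $\nu_i=\Lambda(\tau_i)$ if $k=1$, and $\nu_i=\frac12(\Lambda(\tau_i)+\Lambda(-\tau_i))$ if $k=2$. By (8),
$$(\mu-\nu_i)/t_i'\to\zeta=-\Lambda^{(k)}(0)/k!\,.$$
For large $i$ we have $\langle\nu_i,u\rangle=t_i'^2$, and $\langle\zeta,w\rangle=2$. Thus (3) reads $1/2<2-1$.

**EXAMPLE 3.** *Assume $n\ge2$ and $I_3<\infty$.* Take $h=2$, so that $\Lambda$ is $C^1$. Let $L=2N+4$, let $\ell_1\le1/100$ be small, and set $\ell_{i+1}=\ell_i^L$. Define
$$X_i=(10\ell_i,0),\qquad Y_i=(10\ell_i,2\ell_i),\qquad\chi_i=\chi\Big(\frac{X-X_i}{\ell_i}\Big),\qquad\tilde\chi_i=\chi\Big(\frac{2(X-X_i)}{\ell_i}\Big).$$
The $\chi_i$ have disjoint supports. We take $\ell_1$ so small that $\Phi=1$ on $\operatorname{supp}\chi_i\times\operatorname{supp}\phi$ for all $i$. Put
$$u=\Big(x_2^L+x_2^2\sum_i\ell_i^N\chi_i\Big)\Phi,\qquad\mu=\sum_i\ell_i^{N+1}\Lambda(X_i),\qquad w=-x_2\Phi .$$
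Then $u\in C_c^N$, $u\ge0$ and $\langle\mu,u\rangle=0$.

Let $\sigma_i=\ell_i^{N+1}$ and $t_i=\sigma_i^L$, and set
$$w_i=w+\Big(\sigma_i\Big(1-\sum_{l\le i}\tilde\chi_l\Big)+t_i\sum_{l\le i}\ell_l^{-N}\chi_l\Big)\Phi .$$
The $C^N$ norm of $w_i-w$ is $O(\sigma_i\ell_i^{-N}+t_i\ell_i^{-2N})$, so $w_i\to w$ in $H$.

We check that $u+t_iw_i\ge0$. Where $\chi_l=1$ for some $l\le i$, this follows from $\ell_l^Nx_2^2-t_ix_2+t_i^2\ell_l^{-N}\ge0$. Elsewhere, the $\tilde\chi_l$ with $l\le i$ all vanish, and we use $x_2^L-t_ix_2+t_i\sigma_i\ge0$. Since $\ell_{i+1}^{N+1}=t_i$,
$$E_{t_i}(w_i)=\sum_{l\le i}\ell_l+\frac{\sigma_i}{t_i}\sum_{l>i}\ell_l^{N+1}\longrightarrow\sum_l\ell_l<1 .$$

Now let $t_i'=2\ell_i^{N+2}$ and $\nu_i=\mu+\ell_i^{N+1}(\Lambda(Y_i)-\Lambda(X_i))$, which is nonnegative. Then $(\mu-\nu_i)/t_i'\to\zeta=-\partial_2\Lambda(0)$, and $\langle\zeta,w\rangle=1$. Also $\langle\nu_i,u\rangle=\ell_i^{N+1}(2\ell_i)^L=o(t_i'^2)$. So (3) holds again.

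**THEOREM 2.** *If $I_2<\infty$, then $H_+$ is not polyhedric. If also $n\ge2$ or $I_8=\infty$, there are $v,z\in H$ for which $\gamma(t)$ has no weak limit.*

PROOF. The first statement is Example 1. For the second, we apply Proposition 3. If $I_4=\infty$, use Example 2 with $k=1$. If $I_4<\infty=I_8$, use Example 2 with $k=2$. If $I_8<\infty$ and $n\ge2$, use Example 3. ∎

There remains the case $n=1$, $I_8<\infty$. By (8), $H$ is then continuously embedded in $C_b^4(\mathbb R)$.

Let $v\in H$, $u=Pv$ and $\mu=u-v$. As a distribution, $\mu$ is a nonnegative Radon measure; call its support $Z$. By cut-off, mollification and monotone convergence, $\langle\mu,y\rangle=\int y\,d\mu$ for every $y\in H$ which is nonnegative on $Z$. In particular, $u=0$ on $Z$.

Let $Z_0$ be the set of isolated points of $Z$, and let $Z'=Z\setminus Z_0$. For $x\in Z_0$, define
$$q_x(y)=\begin{cases}\dfrac{y'(x)^2}{2u''(x)}&\text{if }u''(x)>0,\\[2mm]\dfrac{3\,(y''(x)^-)^2}{2u^{(4)}(x)}&\text{if }u''(x)=0\text{ and }y'(x)=0,\\[2mm]+\infty&\text{if }u''(x)=0\text{ and }y'(x)\ne0 .\end{cases}$$
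Here $0/0=0$, and $c/0=+\infty$ for $c>0$. Note that $u''(x)=0$ forces $u'''(x)=0$ and $u^{(4)}(x)\ge0$. Set
$$E(y)=\sum_{x\in Z_0}\mu(\{x\})\,q_x(y)\quad\text{if }y\ge0\text{ on }\{u=0\}\text{ and }y=0\text{ on }Z,$$
and $E(y)=+\infty$ otherwise. This function is convex.

**THEOREM 3.** *Let $n=1$ and $I_8<\infty$. For all $v,z\in H$, the quotient $\gamma(t)$ converges in norm to the minimizer of $\frac12\|y-z\|^2+E(y)$.*

PROOF. We verify the two conditions of Proposition 2.

*Condition* i). Let $y_i\rightharpoonup y$. We may assume that $E_{t_i}(y_i)$ is bounded. The $y_i$ are bounded in $C_b^4$, and they converge pointwise together with their derivatives up to order $4$. They are nonnegative on $\{u=0\}$, and $\langle\mu,y_i\rangle\to0$. So $y\ge0$ on $\{u=0\}$ and $y=0$ on $Z$.

Let $x\in Z_0$ and $\tau\in\mathbb R$. Evaluating $u+t_iy_i\ge0$ at $x+t_i\tau$, we find
$$\liminf y_i(x)/t_i\ge-\tfrac12u''(x)\tau^2-y'(x)\tau .$$
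If $u''(x)=0$, we also average the values at $x\pm\sqrt{t_i}\,\tau$, and get
$$\liminf y_i(x)/t_i\ge-\tfrac1{24}u^{(4)}(x)\tau^4-\tfrac12y''(x)\tau^2 .$$
Taking suprema over $\tau$ gives $\liminf y_i(x)/t_i\ge q_x(y)$. Condition i) follows from Fatou's lemma.

*Condition* ii), *first step.* Let $E(w)<\infty$. We show that $w$ may be assumed to have compact support disjoint from $Z'$.

Let $k\ge4$ be the largest integer with $I_{2k}<\infty$. It exists by (2), and $H\subset C_b^k$ by (8). Each $x\in Z'$ is a limit of other zeros of $w$. By Rolle's theorem, $w^{(i)}(x)=0$ for $i\le k$, and hence $w_j^{(i)}(x)\to0$. With the gauge of Proposition 4, it follows that $Z'\cap F_J=\emptyset$ for every $J$.

By compactness, there is a finite $J'$ such that $\sum_{J\le j<J'}a_j>\varepsilon_0$ on $Z'\cap[-2J,2J]$. The function
$$\kappa=\chi(x/J)\Big(1-\theta\Big(\sum_{J\le j<J'}a_j\Big)\Big)$$
is smooth, takes its values in $[0,1]$, and has compact support disjoint from $Z'$. By Lemma 2, $\kappa w\to w$ as $J\to\infty$.

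For $x\in Z_0$ we have $w(x)=0$, and also $w'(x)=0$ if $u''(x)=0$. So $q_x(\kappa w)=\kappa(x)^2q_x(w)$, and therefore $E(\kappa w)\le E(w)$. This justifies the reduction.

*Condition* ii), *second step.* Now $F=Z\cap\operatorname{supp}w$ is a finite subset of $Z_0$, and $Z\setminus F$ is closed. Choose a test function $\Psi\ge0$, equal to $1$ near $\operatorname{supp}w$ and to $0$ on $Z\setminus F$. Set $g=\Psi\prod_{x\in F}(\,\cdot-x)^2$. For $x\in F$, choose a test function $\Psi_x\ge0$, equal to $1$ near $x$ and to $0$ on $Z\setminus\{x\}$. For $\varepsilon>0$, put
$$w_t=w+\varepsilon g+t\sum_{x\in F}(q_x(w)+\varepsilon)\Psi_x .$$
We claim that $u+tw_t\ge0$ for small $t$. This is clear outside $\operatorname{supp}w$.

Let $x\in F$. Since $g''(x)>0$, for small $|\tau|$ we have
$$(w+\varepsilon g)(x+\tau)\ge w'(x)\tau+\tfrac12w''(x)\tau^2 .$$
If $u''(x)>0$, then for any given $\delta>0$, and for small $|\tau|$ and $t$,
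$$(u+tw_t)(x+\tau)\ge\big(\tfrac12u''(x)-\delta\big)\tau^2+tw'(x)\tau+t^2(q_x(w)+\varepsilon).$$
The right side is nonnegative when $\delta$ is small.

If $u''(x)=0$, then $w'(x)=0$. The claim near $x$ is then immediate when $w''(x)\ge0$. Otherwise $u^{(4)}(x)>0$, and in the same way
$$(u+tw_t)(x+\tau)\ge\big(\tfrac1{24}u^{(4)}(x)-\delta\big)\tau^4+\tfrac t2w''(x)\tau^2+t^2(q_x(w)+\varepsilon)\ge0 .$$

Remove from $\operatorname{supp}w$ the open intervals just obtained. On the remaining compact set, $w+\varepsilon g>0$ wherever $u=0$. So the claim holds there too, for small $t$.

Finally, $w_t\to w+\varepsilon g$ and $E_t(w_t)\le E(w)+\varepsilon\mu(F)$. As $\varepsilon$ is arbitrary, ii) follows. ∎

Theorems 1, 2 and 3 together prove the theorem of the introduction.

## IV. The Sobolev scale and some variational inequalities.

**COROLLARY 1.** *Let $s\in\mathbb R$, and give $H^s(\mathbb R^n)$ any equivalent scalar product. Its positive cone is polyhedric if and only if $|s|\le3/2$. The projection onto this cone is directionally differentiable at every point if and only if*
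$$|s|\le\tfrac32,\qquad\text{or}\qquad n=1\ \text{ and }\ |s|>\tfrac92 .$$

PROOF. For $s>0$, take $m=r^{2s}$. For $s=0$, use [6, Corollary 2 and Theorem 2]. For $s<0$, the Riesz isomorphism carries the positive cone of $H^s$ to $-K^\perp$, where $K$ is the positive cone of $H^{-s}$ and $K^\perp$ is its polar cone. Moreau's identity $P_K+P_{K^\perp}=I$ transfers differentiability in both directions.

Polyhedricity is transferred as well (compare [14]). Let $u=P_Kv$ and $u'=v-u$, and set
$$R=K\cap[u']^\perp+\mathbb Ru,\qquad R'=K^\perp\cap[u]^\perp+\mathbb Ru'.$$
At $v$, the polyhedricity of $K$ reads $\overline R=R'^\perp$, and that of $K^\perp$ reads $\overline{R'}=R^\perp$. These are equivalent by the bipolar theorem. ∎

**EXAMPLE 4.** Let $\Omega$ be a nonempty bounded open set and let $s>0$. On $V=\{y\in H^s:y=0\text{ a.e. outside }\Omega\}$, use the scalar product $a$ associated with $(-\Delta)^s$. Let $K\subset V$ be a box, and let $f:[0,T)\to V^*$ be right-differentiable. Consider
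$$u(t)\in K,\qquad a(u(t),y-u(t))\ge\langle f(t),y-u(t)\rangle\quad(y\in K).$$

Suppose $s\le3/2$. The proof of Proposition 1 applies to linear forms on $V$, so $K$ is polyhedric in $V$. Hence $u$ is right-differentiable for all $t$. Its derivative is the solution of
$$\dot u\in\Sigma_t,\qquad a(\dot u,y-\dot u)\ge\Big\langle\frac{d^+f}{dt},y-\dot u\Big\rangle\quad(y\in\Sigma_t),$$
where $\Sigma_t=\{y\in\Pi_K(u(t)):a(u(t),y)=\langle f(t),y\rangle\}$. No regularity of $\Omega$ or of the obstacles is needed.

Suppose $s>3/2$ and $n\ge2$, or $3/2<s\le9/2$ and $n=1$. Then the conclusion fails for $K=V_+$ and some affine $f$. Indeed, after a translation, $\Phi$ can be supported in $\Omega$ in Examples 2 and 3.

**EXAMPLE 5.** Let $T$ be a bounded linear surjection from a Hilbert space $V$ onto $H$. Identify $(\ker T)^\perp$ with $H$; this gives $H$ an equivalent scalar product. Then $T^{-1}K=\ker T\oplus K$, and the projection onto this set is $I\oplus P_K$. So polyhedricity and directional differentiability hold for $T^{-1}K$ exactly when they hold for $K$.

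Apply this to the trace from $H^s(\mathbb R^n)$ onto $H^\sigma(\mathbb R^h)$, where $1\le h<n$ and $\sigma=s-(n-h)/2>0$. The projection onto $\{y:y|_{\mathbb R^h}\ge0\}$ is directionally differentiable everywhere exactly when $\sigma\le3/2$, or when $h=1$ and $\sigma>9/2$.

**COROLLARY 2.** *Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with smooth boundary $\Gamma$, and let $\psi_1,\psi_2:\Gamma\to[-\infty,\infty]$ be measurable. If the set*
$$\{y\in H^2(\Omega):\psi_1\le y|_\Gamma\le\psi_2\ \text{a.e.}\}$$
*is nonempty, it is polyhedric. Thus* (1) *holds for the fourth order Signorini problem defined by any equivalent scalar product on $H^2(\Omega)$.*

PROOF. The trace maps $H^2(\Omega)$ onto $H^{3/2}(\Gamma)$. By Example 5 and Proposition 1, it suffices to check (M) and (Z) in the latter space.

Take a finite smooth partition of unity $(\phi_i)$ subordinate to charts. Take also cut-offs $\tilde\phi_i\ge0$, supported in the charts and equal to $1$ on $\operatorname{supp}\phi_i$. If $e_i$ majorizes $\phi_iw$ in the $i$-th chart, then $\sum\tilde\phi_ie_i$ gives (M). If $\kappa_{i,J}$ is given by Theorem 1 for the pair $(\phi_iw,\tilde\phi_ie)$, then $\kappa_J=\sum\phi_i\kappa_{i,J}$ gives (Z). ∎

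The idea of building a cut-off, scale by scale, from the function to be approximated comes from Netrusov's proof of spectral synthesis ([9], see [1, Chapter 10]). Lemma 3 is a discrete form of Levinson's argument for perturbed linear systems. Propositions 2 and 3 are forms of the known relation between directional derivatives and second order epi-convergence (Do [5], Noll [10], Christof and Wachsmuth [4]). The oscillating curvature of Example 2 recalls Shapiro's planar counterexample [13]. The term $y'^2/2u''$ in Theorem 3 is the envelope effect of Kawasaki [7].
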